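# A Short Ascent Proof for the Markov Chain Algorithm in Generalized Multinomial Models

Claude

*Autonomous unpublished manuscript*

## Abstract

Gu and Yin (2019) compute the maximum likelihood estimator (MLE) of a generalized multinomial model by repeatedly taking the stationary distribution of a Markov chain. They state that the MLE is the only fixed point when the chain is ergodic, and that the iteration converges to it under regularity conditions. We show with one use of the Cauchy–Schwarz inequality that every step increases the likelihood. Short proofs of uniqueness and convergence follow, with no contraction argument. The uniqueness statement needs a correction, since it fails for a dataset with three cells and nine observations. Both conclusions hold under ergodicity alone when the selected sets are single cells, as in the Bradley–Terry and Plackett–Luce models. They also hold when every observation involves all cells and the MLE is unique. For arbitrary ergodic data we give necessary and sufficient conditions for global convergence.

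## 1. Introduction

Paired comparisons (Bradley & Terry, 1952), choices and rankings (Luce, 1959; Plackett, 1975) and team contests (Huang et al., 2006) all lead to likelihoods that are products of ratios of sums of cell probabilities. Gu & Yin (2019) treat them together as generalized multinomial models. They attach a Markov chain $\Sigma(p)$ to each parameter $p$, write $T(p)$ for its stationary distribution, and state two theorems:

1. If the chain is ergodic, the MLE $\hat p$ is the only solution of $T(p)=p$.
2. Under regularity conditions, $T^k(p)\to\hat p$ from every starting point.

This paper derives such results from a single inequality: the likelihood of $T(p)$ exceeds that of $p$ unless $T(p)=p$. The inequality holds in every generalized multinomial model with an ergodic chain. The only fact about Markov chains that we use is that a finite irreducible chain has a unique stationary distribution, which is positive.

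Two qualifications are needed. First, **statement 1 is false in the generality in which it is printed**, so it cannot be proved at that strength. It remains false if the MLE is assumed to be unique. We prove in full generality that an MLE is a fixed point, and we prove the converse for two classes of models that contain Gu and Yin's types A and B. Mixing observations from the two classes already produces a counterexample.

Second, the conditions for statement 2 are listed in a supplement that we have not seen, so we do not argue from that list. Our hypotheses are instead necessary as well as sufficient. Any conditions that give global convergence in the ergodic setting therefore imply them.

Section 2 fixes notation and reviews earlier work. Section 3 derives the inequality and states the theorems, Section 4 gives the counterexamples, and Section 5 concludes. The proofs of the theorems follow the references.

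## 2. Generalized Multinomial Models

### 2.1. Framework

There are $d\ge2$ cells, labelled $1,\dots,d$, with probabilities in
$$\Delta=\Big\{p\in\mathbb R^d:\ p_i>0,\ \sum_i p_i=1\Big\}.$$
For a nonempty set $S$ of cells and $f\in\mathbb R^d$, write
$$p(S)=\sum_{i\in S}p_i,\qquad E_p(f\mid S)=\frac1{p(S)}\sum_{i\in S}p_if_i .$$

In observation $j=1,\dots,n$, a nonempty set $A^j$ is selected from a set $C^j\supseteq A^j$. The unselected cells form $B^j=C^j\setminus A^j$. We discard observations with $B^j=\emptyset$, which affect neither the likelihood nor the chain. The likelihood is
$$L(p)=\prod_{j=1}^nP_j(p),\qquad P_j(p)=\frac{p(A^j)}{p(C^j)},\tag{1}$$
and $\ell=\log L$. An MLE is a maximizer of $L$ over $\Delta$.

We single out two classes of data.

**(A)** Every $A^j$ is a single cell. This includes the complete and type A models of Gu & Yin (2019), and the Bradley–Terry and Plackett–Luce models.

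**(B)** Every $C^j$ equals $\{1,\dots,d\}$. This includes their complete and type B models.

### 2.2. Existing Methods

For paired comparisons, existence and uniqueness of the MLE go back to Zermelo (1929) and Ford (1957), and Hunter (2004) treats rankings. The fact that stationary points of $\ell$ are global maxima under (A) or (B) is classical: $\ell$ is concave in $\log p$ in the first case and in $p$ in the second. See Huang et al. (2006) for the corresponding cases of team comparisons. We reprove what we need of these facts.

Negahban et al. (2017) estimate Bradley–Terry scores by a stationary distribution. The iteration studied here is due to Maystre & Grossglauser (2015) under (A), and to Gu & Yin (2019) in general. So is the identification of its fixed points with solutions of the likelihood equations. Maystre and Grossglauser rely on the classical existence and uniqueness theory and argue convergence through the contraction mapping principle. Nguyen & Zhang (2023) adapt their proof to weighted data.

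Our route is the one used for EM and MM algorithms, where strict ascent forces limit points to be fixed points (Zangwill, 1969; Hunter, 2004). Our treatment of the boundary under (B) follows the pattern of Lange & Carson (1984). The new ingredient is the ascent property of $T$, for which we know no earlier source. The closest result we know is that of Newman (2023), who proves ascent when the Bradley–Terry balance equations are used to update one coordinate at a time. Making those updates simultaneously can destroy convergence (Han et al., 2026).

## 3. Markov Chain Based Algorithm

For $p\in\Delta$, the chain $\Sigma(p)$ moves from unselected cells to selected ones with probabilities
$$\sigma_{ii'}(p)=\varepsilon\sum_{j:\ i\in B^j,\ i'\in A^j}\frac{p_{i'}}{p(A^j)\,p(C^j)}\qquad(i\ne i').\tag{2}$$
The diagonal entries make the rows sum to one, and $\varepsilon>0$ is small enough to keep them positive. The stationary distribution does not depend on $\varepsilon$.

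We assume throughout that the chain is ergodic. This says that every nonempty proper set of states can be entered from outside, a condition that does not depend on $p\in\Delta$:

**(E)** For every nonempty proper set $S$ of cells, some $j$ has $A^j\cap S\neq\emptyset$ and $B^j\not\subseteq S$.

The stationary distribution $T(p)$ is then unique and lies in $\Delta$. It is continuous in $p$, being the unique solution of a linear system with continuous coefficients. The algorithm of Gu and Yin iterates $T$ from the uniform distribution.

A distribution $q$ is stationary exactly when $\sum_{i,i'}q_i\sigma_{ii'}(p)(f_{i'}-f_i)=0$ for all $f$. Substituting (2), we see that $q=T(p)$ if and only if
$$\sum_{j=1}^n\frac1{p(C^j)}\Big\{q(B^j)\,E_p(f\mid A^j)-\sum_{i\in B^j}q_if_i\Big\}=0\quad\text{for all }f\in\mathbb R^d.\tag{3}$$
In particular, $T(p)=p$ if and only if
$$\sum_{j=1}^n\big\{E_p(f\mid A^j)-E_p(f\mid C^j)\big\}=0\quad\text{for all }f\in\mathbb R^d.\tag{4}$$
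The left side of (4) equals $\sum_if_ip_i\,\partial\ell/\partial p_i$, so the fixed points are the solutions of $\nabla\ell=0$.

The main step is to test (3) against the ratio of two successive iterates.

**Lemma 1.** *Let $p\in\Delta$ and $q=T(p)$. Then*
$$\sum_{j=1}^n\frac{P_j(p)}{P_j(q)}\le n,\tag{5}$$
*and $L(q)>L(p)$ unless $q=p$.*

*Proof.* Take $f_i=p_i/q_i$. By Cauchy–Schwarz,
$$E_p(f\mid A^j)=\frac1{p(A^j)}\sum_{i\in A^j}\frac{p_i^2}{q_i}\ge\frac{p(A^j)}{q(A^j)}.$$
So the $j$-th term of (3) is at least
$$\frac1{p(C^j)}\Big\{q(B^j)\frac{p(A^j)}{q(A^j)}-p(B^j)\Big\}=\frac{P_j(p)}{P_j(q)}-1 .$$
Summing gives (5), and the arithmetic–geometric mean inequality gives $L(p)\le L(q)$.

Suppose $L(p)=L(q)$. Then every ratio in (5) equals one and every use of Cauchy–Schwarz is an equality. Hence $f$ is constant on $A^j$, with value
$$\frac{p(A^j)}{q(A^j)}=\frac{p(B^j)}{q(B^j)}=E_q(f\mid B^j).$$
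Let $S$ be the set where $f$ is largest. If $A^j$ meets $S$, this identity forces $B^j\subseteq S$. By (E), $S$ contains every cell. Thus $f$ is constant and $q=p$. ∎

The lemma leads to the following forms of the two theorems.

**Theorem 1.** *Suppose the chain is ergodic.*

*(a) Every MLE solves $T(p)=p$.*

*(b) Under (A), there is exactly one MLE, and it is the only solution.*

*(c) Under (B), the solutions are exactly the MLEs. In particular, a unique MLE is the only solution.*

**Theorem 2.** *Suppose the chain is ergodic.*

*(a) Let $\hat p\in\Delta$. Then $T^k(p)\to\hat p$ for all $p\in\Delta$ if and only if*

- *(i) $T$ has no fixed point other than $\hat p$, and*
- *(ii) for each $p\in\Delta$, the coordinates of $T^k(p)$ stay bounded away from zero.*

*In that case $\hat p$ is the unique MLE.*

*(b) Condition (ii) holds whenever the data satisfy*

**(R)** *for every nonempty proper set $S$ of cells, some $j$ has $A^j\subseteq S$ and $B^j\not\subseteq S$.*

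*(c) Under (A), $T^k(p)$ converges to the MLE for all $p\in\Delta$.*

*(d) The same holds under (B), provided the MLE exists and is unique.*

Gu and Yin allow starting points with zero coordinates, but the restriction to $\Delta$ is forced. If some $p(A^j)=0$, then (2) is undefined. If (2) is defined and $p_i=0$, then state $i$ can be left but not entered. That chain is not ergodic, and each of its stationary distributions again vanishes at $i$, so the iterates cannot approach a point of $\Delta$.

Under (A), one may extend (2) by cancelling the factor $p_{i'}/p(A^j)=1$. Every probability vector with all $p(C^j)>0$ is then mapped into $\Delta$, so Theorem 2(c) covers these starting points too.

## 4. Examples

### 4.1. Ergodicity Does Not Give a Unique Fixed Point

Take $d=3$ and the following nine observations:

- cells 1 and 3 are compared twice, and each is selected once;
- cells 2 and 3 are compared twice, and each is selected once;
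- the set $\{1,2\}$ is selected from $\{1,2,3\}$ five times.

The first four observations are of the kind allowed in (A), and the last five are of the kind allowed in (B). The first four already give (E) and (R). The model is also identifiable, since the pairwise probabilities determine $p_1/p_3$ and $p_2/p_3$.

On $\Delta$ we have $(p_1+p_3)(p_2+p_3)=p_1p_2+p_3$, and therefore
$$L(p)=\frac{(p_1p_2)\,p_3}{(p_1p_2+p_3)^2}\cdot p_3(1-p_3)^5.\tag{6}$$
The first factor is at most $1/4$, with equality exactly when $p_1p_2=p_3$. The second is largest exactly when $p_3=1/6$. So there are precisely two MLEs,
$$a=\big(\tfrac12,\tfrac13,\tfrac16\big),\qquad b=\big(\tfrac13,\tfrac12,\tfrac16\big).$$
Both are fixed points by Theorem 1(a), which refutes statement 1.

As a direct check, the nonzero off-diagonal entries of $\Sigma(a)$ are
$$(\sigma_{13},\sigma_{31},\sigma_{23},\sigma_{32})=\varepsilon\big(\tfrac32,\tfrac92,2,4\big),$$
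and these satisfy detailed balance with $a$. The same holds for $b$ by symmetry.

The algorithm finds neither MLE. The data are symmetric in cells 1 and 2, so every iterate from the uniform distribution has $p_1=p_2$.

### 4.2. A Unique MLE Does Not Suffice

Take $N$ copies of these data. Add five comparisons of cells 1 and 2, with cell 1 selected three times. With $L$ as in (6), the new likelihood is
$$L_N(p)=L(p)^N\,t^3(1-t)^2,\qquad t=\frac{p_1}{p_1+p_2}.$$
The factor $t^3(1-t)^2$ is largest exactly at $t=3/5$. This holds at $a$ but not at $b$, so $a$ is the unique MLE for every $N\ge1$.

Choose a closed disc in $\Delta$, centred at $b$, that does not contain $a$. On its boundary, $L\le\theta L(b)$ for some $\theta<1$. Once $\theta^N<(2/5)^3(3/5)^2$, the function $L_N$ is larger at $b$ than anywhere on that boundary, so it has a local maximum inside the disc. The likelihood (1) is unchanged by rescaling $p$, so its full gradient vanishes at this maximum. By (4), it is a second fixed point.

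## 5. Conclusion

Testing the balance equations against $p/T(p)$ shows that the Markov chain algorithm is an ascent method for every generalized multinomial model with an ergodic chain. For Bradley–Terry and Plackett–Luce data, Jensen's inequality and compactness then give existence, uniqueness and global convergence. When composite selections are mixed with comparisons among subsets of the cells, ascent still holds, but a fixed point need not be the MLE.

## Supplementary Material

Both proofs use the following observation.

**Lemma 2.** *Under (R), the set $\{p\in\Delta:L(p)\ge c\}$ is compact for every $c>0$.*

*Proof.* Let $p$ tend to a boundary point of $\Delta$ with zero set $S$, and take $j$ as in (R). Then $p(A^j)\to0$ while $p(C^j)$ has a positive limit. Hence $L(p)\le P_j(p)\to0$. ∎

Under (A), conditions (E) and (R) coincide, so Lemma 2 applies.

### S1. Proof of Theorem 1

**(a)** This is immediate from Lemma 1.

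For the other two parts, let $p$ be a fixed point, let $q\in\Delta$ be arbitrary, and put $r_i=q_i/p_i$. Since $q(S)/p(S)=E_p(r\mid S)$,
$$\ell(q)-\ell(p)=\sum_j\big\{\log E_p(r\mid A^j)-\log E_p(r\mid C^j)\big\}.$$

**(b)** Each $A^j$ is a single cell, so Jensen's inequality on $C^j$ and (4) give
$$\ell(q)-\ell(p)\le\sum_j\big\{E_p(\log r\mid A^j)-E_p(\log r\mid C^j)\big\}=0 .$$
Equality requires $r$ to be constant on every $C^j$. By (E), $r$ is then constant, so $q=p$. Thus any fixed point is the unique MLE. An MLE exists by Lemma 2 and is a fixed point by (a).

**(c)** Here $E_p(r\mid C^j)=1$, so $\log x\le x-1$ and (4) give
$$\ell(q)-\ell(p)\le\sum_j\big\{E_p(r\mid A^j)-E_p(r\mid C^j)\big\}=0 .$$
Thus every fixed point is an MLE, and (a) is the converse. ∎

### S2. Proof of Theorem 2

Write $p^k=T^k(p)$. By Lemma 1, $L(p^k)$ is nondecreasing, so it has a limit $\lambda\in(0,1]$.

**(a)** Convergence to $\hat p\in\Delta$ from every start clearly implies (i) and (ii). Conversely, assume (i) and (ii), and let $u$ be a limit point of $(p^k)$. By (ii), $u\in\Delta$, and continuity gives $L(T(u))=\lambda=L(u)$. By Lemma 1, $u$ is a fixed point, so $u=\hat p$ by (i). The sequence is bounded, and therefore $p^k\to\hat p$. Finally, every $p\ne\hat p$ satisfies $L(p)<L(T(p))\le\lambda=L(\hat p)$.

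**(b)** The iterates lie in $\{u\in\Delta:L(u)\ge L(p)\}$, which is compact by Lemma 2.

**(c)** Theorem 1(b) gives (i), and part (b) gives (ii).

**(d)** If (R) holds, this follows in the same way from Theorem 1(c). The argument below is needed only to dispense with (R).

Under (B), $L(u)=\prod_ju(A^j)$ is continuous on the closed simplex, and $p^k(A^j)\ge L(p)>0$ for all $j,k$. A probability vector $u$ is determined by the numbers $u(A^j)$. Otherwise, adding to $\hat p$ a small multiple of the difference of two vectors with the same numbers would give a second MLE.

Put $\rho_j=p^k(A^j)/p^{k+1}(A^j)$. By (5),
$$\sum_j(\rho_j-1-\log\rho_j)\le\ell(p^{k+1})-\ell(p^k)\to0 .$$
The summands are nonnegative, so each $\rho_j\to1$. By the injectivity just noted, $p^{k+1}-p^k\to0$.

Let $m_i$ be the number of $j$ with $i\in B^j$, which is positive by (E). Define
$$g_i(u)=\sum_{j:\,i\in A^j}\frac1{u(A^j)}-n .$$
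Taking $f$ in (3) to be the indicator of cell $i$ gives
$$\frac{p_i^{k+1}}{p_i^k}=\frac1{m_i}\sum_{j:\,i\in A^j}\frac{1-p^{k+1}(A^j)}{p^k(A^j)}=1+\frac{g_i(p^k)}{m_i}+o(1).\tag{7}$$
Hence any limit point $u$ has $g_i(u)=0$ whenever $u_i>0$. Moreover, for any probability vector $v\ne u$ with $L(v)>0$, the inequality $\log x<x-1$ for $x\ne1$ gives
$$\ell(v)-\ell(u)<\sum_j\Big\{\frac{v(A^j)}{u(A^j)}-1\Big\}=\sum_iv_i\,g_i(u).\tag{8}$$

All limit points have likelihood $\lambda$, so by (8) no two of them have the same support. There are thus finitely many. Since $p^{k+1}-p^k\to0$, the sequence converges to one of them, say $u$.

If some $g_i(u)>0$, then (7) would make $p_i^k$ grow geometrically, which is impossible. So every $g_i(u)\le0$. If $u\ne\hat p$, then (8) with $v=\hat p$ gives $\ell(\hat p)<\ell(u)=\lim_k\ell(p^k)$, contradicting the maximality of $\hat p$. Hence $u=\hat p$. ∎
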